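\documentclass[conference,onecolumn]{IEEEtran}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\mQ}{\mathcal{Q}}
\newcommand{\mC}{\mathcal{C}}
\newcommand{\mF}{\mathcal{F}}
\newcommand{\mG}{\mathcal{G}}
\newcommand{\mW}{\mathcal{W}}
\newcommand{\sS}{\mathsf{S}}
\newcommand{\sT}{\mathsf{T}}
\newcommand{\sD}{\mathsf{D}}
\newcommand{\sJ}{\mathsf{J}}
\newcommand{\vb}{\vec{b}}
\newcommand{\vtau}{\vec{\tau}}

\begin{document}
\title{Guesswork and metastability in sparse CDMA}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In heavily loaded sparse Code Division Multiple Access (CDMA), belief propagation can be trapped in a metastable state of high bit error rate. We determine how much guessing is needed to escape, for regular random codes of fixed connectivity with binary inputs and Gaussian noise, with or without modulation. The guessed quantity, or hint, may be any function of the bits, the noise and the received signal, but may not depend on the connectivity pattern. The detector has unlimited computing power but inspects a sublinear number of edges for each decoded bit. We prove an exact variational formula for the least hint rate at every target bit error rate. Belief propagation attains this rate, which is positive precisely when the target is below the error rate of infinitesimally seeded belief propagation. We also construct a Maxwell decoder for Gaussian noise. It needs no hint and asymptotically attains the minimum bit error rate, using a number of runs whose exponent is at most the area of a hysteresis loop.
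\end{abstract}

\section{Introduction}
In Code Division Multiple Access (CDMA) many users share one bandwidth, and a base station separates them by means of their signature codes. Random codes can be analysed by the methods of statistical physics~\cite{Tanaka}, and sparse random codes also allow fast detection by belief propagation (BP)~\cite{MT,RS1}. At high load, however, the equations describing BP have both a good and a bad solution. The algorithm finds the bad one even where the optimal detector is described by the good one. Spatial coupling avoids the difficulty by changing the code~\cite{TTK}. Our concern is with what a receiver can do for the code as it stands.

Raymond and Saad~\cite{RS2} observed the same metastable state in modulated and unmodulated sparse codes, and suggested escaping it by combining BP with guesswork. The precedent is the Maxwell decoder for the erasure channel~\cite{MMU}, and they noted that no counterpart was available for Gaussian noise. With noise it is not even clear what should be guessed. One could guess bits, noisy copies of bits, noise values, or parity checks involving any number of these. In this paper we find the optimal exponent among all such choices which are made independently of the connectivity pattern.

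There are $K$ users, each with $C\ge2$ sockets, and $N$ chips, each with $L\ge2$ sockets. The load is $\alpha=K/N=L/C$, and we put $n=KC=NL$. The \emph{wiring} $G$ is a uniformly random matching of user sockets to chip sockets. This is the fully regular ensemble of~\cite{RS2}, except that repeated edges, of which there are $O(1)$ on average, are allowed. The users send independent uniform bits $b_k=\pm1$. If $x_{\mu l}$ is the bit arriving at socket $l$ of chip $\mu$, the received signal is
\begin{equation}
y_\mu=\nu_\mu+\sum_{l=1}^L s_{\mu l}x_{\mu l}\;. \label{channel}
\end{equation}
The noise values $\nu_\mu$ are independent centred Gaussians of variance $1/(2\mQ)$. The code elements $s_{\mu l}=\pm1/\sqrt L$ have independent uniform signs in the modulated ensemble, and are all positive in the unmodulated one. The receiver knows $G$ and the chip data $V=(s,y)$. The posterior probability of a candidate $\vtau$ is proportional to $e^{-\mathcal H(\vtau)}$, where
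\begin{equation}
\mathcal H(\vtau)=\mQ\sum_\mu\Big(y_\mu-\sum_l s_{\mu l}\tau_{k(\mu,l)}\Big)^2 \label{Ham}
\end{equation}
and $k(\mu,l)$ is the user wired to socket $(\mu,l)$. The posterior entropy per user is $S_K=H(\vb\,|\,G,V)/K$. Throughout, $K\to\infty$ with $C$, $L$ and $0<\mQ<\infty$ fixed. Logarithms are natural and $h_2$ is the binary entropy function.

\subsection{Belief propagation with guesses}
Users and chips are the two \emph{types} of node. Let $\xi_e$ be the bit carried by socket $e$. The \emph{state} $\xi_j$ of node $j$ is the vector of bits on its sockets, and $\xi$ denotes all $2n$ socket values. An isolated node has the following \emph{reference law}. A user's state is uniform on the two constant vectors, and it has no data. A chip's state is uniform on $\{\pm1\}^L$, and its data $V_j$ are generated by (\ref{channel}).

We identify a binary input channel with the law $\pi$ of the posterior mean $m\in[-1,1]$ under a uniform input. Given the input $x$, the output $m$ has law $(1+xm)\pi(dm)$. The useless channel is $\delta_0$.

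Let $\rho$ be a law on probability vectors $q$ over the states of a node. Draw $q$ from $\rho$, draw the state from $q$, and observe each socket $l$ independently through $\pi$, with output $m_l$. The posterior of the state is then proportional to
\begin{equation}
q(x)\prod_l(1+m_lx_l)\;. \label{belief}
\end{equation}
The message leaving socket $l$ is the mean of $x_l$ when factor $l$ is omitted. From now on $\rho$ and $\pi$ are pairs, with one component for each type. This experiment defines three quantities.
\begin{itemize}
\item $\sS(\rho,\pi)$ is the mean entropy of (\ref{belief}) at a user, plus $1/\alpha$ times its mean entropy at a chip.
\item $\sD(\rho,\pi)$ is the error probability of the best estimate of a user's bit.
\item $\sT(\rho,\pi)$ is the pair of channels whose component for either type is the law of the message leaving a uniformly chosen socket of the other type.
\end{itemize}

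A \emph{plan} specifies, for each type, finitely many variables $U_1,\dots,U_T$ to be guessed in turn. They are defined by kernels $\kappa_r(u_r\,|\,\xi_j,V_j,u_{<r})$. Let $q_r$ be the posterior of the state given $V_j$ and $U_{\le r}$ under the reference law, and let $\rho_r$ be the pair of laws of $q_r$. Thus $\rho_0$ describes the channel alone. Put
\begin{equation}
\pi_1=\delta_0\;,\qquad \pi_{r+1}=\sT(\rho_r,\pi_r)\;. \label{DE}
\end{equation}
When all guesses are empty this is the population dynamics of~\cite{RS2}. The \emph{error} of the plan is $\sD(\rho_T,\pi_T)$, and its \emph{cost} is
\begin{equation}
\sum_{r=1}^T\big[\sS(\rho_{r-1},\pi_r)-\sS(\rho_r,\pi_r)\big]\;. \label{cost}
\end{equation}
Each guess is charged only for the information that it adds to the current messages. Define
\begin{equation}
R^*(D)=\inf\{\text{cost of a plan with error at most }D\}\;. \label{Rstar}
\end{equation}

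One family of guesses is of particular interest. Reveal each user's bit with probability $\theta$, and iterate $\sT$ from the useless and from the perfect channels. By monotonicity these iterations converge, to the \emph{bad} and the \emph{good} solution respectively. Let $h_{\rm bad}(\theta)$ and $h_{\rm good}(\theta)$ be the entropy of an unrevealed bit given its $C$ messages in these solutions. Let $D(\theta)$ be the bit error rate of the bad solution, and let $D_{\rm BP}=\lim_{\theta\downarrow0}D(\theta)$ be the error rate of BP with an infinitesimal seed.

\subsection{Overview of results}
Plans are a special way of guessing, and we compare them with a much larger class. A \emph{scheme} of rate $R$ with $t$ queries has two parts.
\begin{itemize}
\item A \emph{hint} is an arbitrary function of $(\xi,V)$ with at most $e^{KR}$ values. It may depend on all the bits, the symbols arriving at the chips, the modulation and the noise, but not otherwise on the wiring.
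\item For each user $k$ there is an arbitrary rule which sees the hint and all of $V$, makes at most $t$ adaptive queries, and estimates $b_k$. A query names any socket and returns its partner in $G$.
\end{itemize}
Shared randomness is allowed. The bit error rate is the expected fraction of wrong estimates. A receiver which is not given the hint can try all its values, so $R$ is the exponent of the number of guesses. The rules include any fixed number of iterations of a message passing algorithm, also when it is coupled to a sparse outer code.

\begin{theorem}\label{main}
In either ensemble, for every $D\in[0,1/2]$:
\begin{enumerate}
\item[(i)] For every $\epsilon>0$ there is a constant $t$ such that, for all large $K$, some scheme of rate $R^*(D)+\epsilon$ with $t$ queries has bit error rate at most $D+\epsilon$.
\item[(ii)] If a sequence of schemes of rate $R$ with $t=o(K)$ queries has bit error rate at most $D+o(1)$, then $R\ge R^*(D)$.
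\item[(iii)] $R^*(D)>0$ if and only if $D<D_{\rm BP}$.
\end{enumerate}
\end{theorem}

Thus neither correlated guesses nor long range exploration of the graph improves on guessing node by node and running BP.

A decoder must also select among its guesses. It can economise too, since a guess which fits any typical sample of the posterior is as useful as one which fits $\vb$. The next result does both.

\begin{theorem}\label{maxwell}
In either ensemble, for every $\epsilon>0$ there is a randomised procedure which uses only $(G,V)$, performs $O(K)$ node updates, and returns a candidate $\vtau$ with a weight. If it is run independently
\begin{equation}
M\ge\exp\{K(R^*(0)-S_K+\epsilon)\} \label{runs}
\end{equation}
times, the weighted majority vote has bit error rate within $o(1)$ of the minimum over all detectors. Moreover
\begin{equation}
\limsup_{K\to\infty}\,\big(R^*(0)-S_K\big)\le\int_0^1\big[h_{\rm bad}(\theta)-h_{\rm good}(\theta)\big]\,d\theta\;. \label{loop}
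\end{equation}
\end{theorem}

A gap between BP and the optimal detector is seen numerically in~\cite{RS2} at $C=3$, $L=6$. For completeness we prove that one exists at larger connectivity.

\begin{proposition}\label{gap}
Take the modulated ensemble with $\alpha=12$. Then $D_{\rm BP}\ge1/4$ for all $C$ and $\mQ$. For every $\epsilon>0$, if $C$ and then $\mQ$ are large enough, the minimum bit error rate is at most $\epsilon+o(1)$.
\end{proposition}

The closest earlier work concerns particular ways of guessing. On the erasure channel the number of bits guessed by the Maxwell decoder is an area under an extrinsic entropy curve~\cite{MMU}. Area theorems and matching conditions were extended from erasures~\cite{AKB} to noisy channels in~\cite{MMRU}, and were used for coded dense systems in~\cite{LLMP}. These analyse a given iterative receiver. Sampling bits one at a time from BP beliefs was studied in~\cite{MRS}, and different ways of revealing information are compared in~\cite{GDKZ}. For a class of pairwise models, Huang, Li and Montanari~\cite{HLM} proved that the relative entropy incurred by bit by bit sampling from finite neighbourhoods is an area of the kind appearing in (\ref{loop}). Theorem~\ref{maxwell} combines this mechanism, for a general plan, with the importance sampling estimate of Chatterjee and Diaconis~\cite{CD}. Theorem~\ref{main}(i) uses successive Wyner--Ziv coding~\cite{WZ,SM}.

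The main contribution is the converse, Theorem~\ref{main}(ii), in which both the hint and the detector are arbitrary within the stated restrictions. We regard the configurations that share a hint as an outer code, and extract a plan from its response to memoryless observations. We then replace the queries of the detector, one at a time, by such observations. The proof borrows the pinning identity of~\cite{Montanari} and the blowing-up lemma~\cite{Marton}.

\section{Escape from the metastable solution}

\subsection{Properties of the recursion}
Write $\rho\preceq\rho'$ if the two laws admit a martingale coupling, so that $\rho'$ is the more informative. We use the same notation for channels, and componentwise for pairs. The order is preserved by weak limits. The \emph{risk} of a channel is the concave function
\[
\chi_\pi(a)=\int\min\{a(1+m),(1-a)(1-m)\}\,\pi(dm)\;,\qquad a\in[0,1]\;.
\]
It is the least error probability when the input is $+1$ with probability $a$. By Blackwell's theorem~\cite{Blackwell} three statements are equivalent: $\pi\preceq\pi'$; the output of $\pi$ can be simulated from that of $\pi'$; and $\chi_\pi\ge\chi_{\pi'}$. Revealing the input independently with probability $1-\zeta$ multiplies the risk by $\zeta$. Concavity gives
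\begin{equation}
2\chi_\pi(1/2)\min(a,1-a)\le\chi_\pi(a)\le\min(a,1-a)\;. \label{tent}
\end{equation}
So $\pi$ is a degraded version of the erasure channel with erasure probability $2\chi_\pi(1/2)$.

\begin{lemma}\label{basic}
(a) $\sS$, $\sD$ and $\sT$ are jointly continuous under weak convergence.
(b) $\sT$ increases, and $\sS$ and $\sD$ decrease, in both arguments. For $\rho\preceq\rho'$ the difference $\sS(\rho,\pi)-\sS(\rho',\pi)$ decreases in $\pi$.
(c) Every chain $\rho_0\preceq\rho_1\preceq\dots\preceq\rho_T$ arises from a plan. Its cost and error are approximated arbitrarily well by plans with finite alphabets.
(d) $0\le R^*(D)-R^*(D+\epsilon)\le h_2(\epsilon)$ for $0<\epsilon\le1/2$.
\end{lemma}
\begin{IEEEproof}
(a) The mean of a continuous function of the posterior (\ref{belief}) is the integral, against $\rho$ and independent copies of $\pi$, of that function times the normalising constant of (\ref{belief}). This product is continuous on a compact set.

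(b) The first assertions are data processing. For the last, the difference at a node is $I(\xi_j;q'|q,m)=I(\xi_j;q'|q)-I(m;q'|q)$, and the subtracted term increases in $\pi$.

(c) By Strassen's theorem~\cite{Strassen} there is a martingale $q_0,\dots,q_T$ with the given marginals. Draw the state from $q_T$, and let the guesses $U_r=q_r$ have their conditional law given the state and $q_0$. If $U_r$ is replaced by its cell in a fine partition, the posteriors move by at most the diameter of a cell. Now use (a).

(d) We may assume $D+\epsilon\le1/2$. By (b) the messages of a plan improve from round to round. Append to a plan of error at most $D+\epsilon$ a round which reveals each bit with probability $\epsilon/(D+\epsilon)$. The error becomes at most $D$. By Fano's inequality and concavity the added cost is at most $\frac{\epsilon}{D+\epsilon}h_2(D+\epsilon)\le h_2(\epsilon)$.
\end{IEEEproof}

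The next lemma turns an approximate comparison of channels into an exact one, at the price of a small seed.

\begin{lemma}\label{slack}
Let $\lambda\not\equiv0$ be a risk function and let $0<\zeta<1$. There are a finite set $\mathcal A$ of rationals in $(0,1)$ and $\eta>0$ with the following property. Every non-negative concave $\chi$ with $\chi\ge\lambda-4\eta$ on $\mathcal A$ satisfies $\chi\ge\zeta\lambda$ on $[0,1]$.
\end{lemma}
\begin{IEEEproof}
By (\ref{tent}), $\lambda$ is positive on $(0,1)$ and has finite non-zero slopes at both ends. Hence its linear interpolant on a fine enough uniform grid is at least $\sqrt\zeta\,\lambda$ everywhere. Let $\mathcal A$ be the interior grid points, and choose $\eta$ so that $\lambda-4\eta\ge\sqrt\zeta\,\lambda$ on $\mathcal A$. The claim follows because $\chi$ lies above its own interpolant.
\end{IEEEproof}

Given values $U_{j,r}$ for the guesses, BP on the actual graph is defined as follows. The messages of round 1 are zero. In round $r$, node $j$ forms the belief (\ref{belief}) from $q_{r-1}$ and its incoming messages. Averaging $\kappa_r$ over this belief gives a prediction $\hat\kappa_{j,r}$ for $U_{j,r}$. The node then reads $U_{j,r}$ and uses $q_r$ to compute the messages of round $r+1$. A belief that cannot be normalised is replaced by a uniform one.

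Suppose the guesses are drawn from the kernels $\kappa_r$ using the true states. The neighbourhoods of bounded radius of any fixed number of nodes are disjoint trees with probability $1-o(1)$. On such trees the messages are exact posterior means, with the laws (\ref{DE}). In particular the limiting law of
\begin{equation}
\log\frac{\kappa_r(U_{j,r}\,|\,\xi_j,V_j,U_{j,<r})}{\hat\kappa_{j,r}(U_{j,r})} \label{density}
\end{equation}
has mean $c_r=I(\xi_j;U_{j,r}\,|\,V_j,U_{j,<r},m)$, which depends on the type of $j$. The user value of $c_r$ plus $1/\alpha$ times the chip value is the $r$th term of (\ref{cost}).

\subsection{Construction of short hints}
\begin{IEEEproof}[Proof of Theorem~\ref{main}(i)]
Take a nearly optimal plan with finite alphabets, and a small $\eta>0$. For round $r$ divide the nodes of each type into blocks of a constant size $B=B_r$. The guesses of the $O(1)$ remaining nodes are put in the hint directly. Within a block we use an exponential race, as in~\cite{LA}. Write $\kappa$ and $\hat\kappa$ for the products of the kernels and of the predictions over the block.

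Shared randomness gives each possible vector $u$ of guesses an independent unit exponential $E_u$, and an independent uniform label from a set of size $\lceil e^{B(c_r+2\eta)}\rceil$. The true vector $U$ is defined as the minimiser of $E_u/\kappa(u)$, and its label is put in the hint. Then $U$ has exactly the law $\kappa$, and the wiring has not been used. The detector chooses, among vectors with this label, the minimiser of $E_u/\hat\kappa(u)$.

First suppose that $\hat\kappa$ is computed from the correct earlier guesses. Condition on $U=u$ and on the minimum $E_u/\kappa(u)=z$, which is a unit exponential independent of $U$. Every other $E_{u'}$ then dominates a unit exponential. So $u'$ precedes $u$ in the detector's order with probability at most $z\kappa(u)\hat\kappa(u')/\hat\kappa(u)$, and the expected number of such $u'$ is at most $\kappa(u)/\hat\kappa(u)$. The block therefore fails with probability at most
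\[
\PP\big(\log[\kappa(U)/\hat\kappa(U)]>B(c_r+\eta)\big)+e^{-B\eta}\;.
\]
As $K\to\infty$ the logarithm becomes a sum of $B$ independent copies of (\ref{density}). Hence the limiting failure probability tends to zero as $B_r\to\infty$, whatever the other block sizes.

To compute $\hat\kappa$ the detector explores the neighbourhoods of radius $T$ of the block and recovers the earlier guesses there recursively. Deciding one bit thus takes a bounded number of queries. A wrong guess at one node in round $r$ affects a number of final decisions which is bounded in terms of $C,L,T$ and $B_{r+1},\dots,B_T$ only. Choose $B_T,B_{T-1},\dots,B_1$ large, in that order. The expected fraction of affected decisions is then at most $\eta$, and all other decisions are those of BP with the true guesses. The rate exceeds the cost of the plan by $O(\eta)$.
\end{IEEEproof}

\subsection{A Maxwell decoder for Gaussian noise}
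\begin{IEEEproof}[Proof of Theorem~\ref{maxwell}]
By Lemma~\ref{basic}(c) and Fano's inequality there is a plan with finite alphabets and cost below $R^*(0)+\epsilon/4$ whose last guess at each user is the bit itself. One run executes BP and draws each $U_{j,r}$ from $\hat\kappa_{j,r}$, mixed with a small proportion $\eta$ of the uniform law. Call the resulting law of all the guesses $\tilde p$. The last round supplies a candidate $\vtau$, and hence states $\xi_j(\vtau)$. The weight of the run is
\[
e^{-\mathcal H(\vtau)}\prod_{j,r}\kappa_r\big(U_{j,r}\,|\,\xi_j(\vtau),V_j,U_{j,<r}\big)\Big/\tilde p(U)\;.
\]
It is proportional to $p(U)/\tilde p(U)$, where $p$ is the conditional law of the true guesses given $(G,V)$.

For the true guesses, $\log(p/\tilde p)$ equals $\log\PP(\vb\,|\,G,V)$ plus a sum of local terms. These terms are bounded above, because of the mixing, and exceed (\ref{density}) by at most $-\log(1-\eta)$. Terms at distinct nodes are asymptotically pairwise independent. Truncating from below and using Chebyshev's inequality, their sum is at most $K(R^*(0)+\epsilon/3)$ with probability $1-o(1)$, if $\eta$ is small. Next,
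\[
-\log\PP(\vb\,|\,G,V)=\log\sum_{\vtau}\exp\Big\{-\mQ\sum_\mu(2\nu_\mu d_\mu+d_\mu^2)\Big\}\;,\qquad
d_\mu=\sum_l s_{\mu l}(x_{\mu l}-\tau_{k(\mu,l)})\;,
\]
with $|d_\mu|\le2\sqrt L$. Resampling one bit, sign or noise value, or exchanging two edges, changes this by an amount of bounded mean square. Exposing these variables in turn shows that its variance is $O(K)$. Its mean is $KS_K$. Hence with probability $1-o(1)$ the true guesses satisfy
\[
p/\tilde p\le\Lambda:=\exp\{K(R^*(0)-S_K+\epsilon/2)\}\;.
\]

We now argue as in~\cite{CD}. For $|f|\le1$, split $fp/\tilde p$ according to whether $p/\tilde p\le\Lambda$. The first part has second moment at most $\Lambda$ under $\tilde p$. So for independent runs $U^1,\dots,U^M$,
\[
\E\Big|\frac1M\sum_i f(U^i)\frac{p(U^i)}{\tilde p(U^i)}-\E_pf\Big|\le\sqrt{\Lambda/M}+2\,\PP(p/\tilde p>\Lambda)=o(1)\;.
\]
Taking $f=1$ and $f=\tau_k$ shows that the weighted mean of $\tau_k$ differs from $\E[b_k|G,V]$ by $o(1)$ in mean, uniformly in $k$. This bounds the excess error probability of its sign.

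For (\ref{loop}), take the plan which raises the revealed fraction $\theta$ from 0 to 1 in steps of size $\Delta$, with many empty rounds before each step. As the number of empty rounds grows, the step from $\theta$ costs at most $\Delta\,h_{\rm bad}(\theta)+o(1)$. Since $h_{\rm bad}$ is monotone, $R^*(0)\le\int_0^1h_{\rm bad}$. On the other hand the chain rule, in a random order of the users, gives
\[
S_K=\int_0^1H\big(b_1\,|\,G,V,\text{ each other bit revealed with probability }\theta\big)\,d\theta\;.
\]
Revealing also all users at distance at least $2r$ from user 1 lowers the integrand. As $K\to\infty$ and then $r\to\infty$ the lowered value tends to $h_{\rm good}(\theta)$. Fatou's lemma gives $\liminf S_K\ge\int_0^1h_{\rm good}$.
\end{IEEEproof}

Guessing part of the noise gives another simple bound. For $\mQ'>\mQ$, let each chip first guess a less noisy signal of parameter $\mQ'$, of which $y_\mu$ is a degraded version. The derivative in $\mQ$ of the information carried by a chip is the minimum mean square error of its noiseless signal~\cite{GSV}, which is at most 1. Continuing with any plan for $\mQ'$ gives
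\[
R^*_{\mQ}(D)\le R^*_{\mQ'}(D)+(\mQ'-\mQ)/\alpha\;.
\]
The exponent therefore vanishes at least linearly on approaching a noise level at which BP reaches $D$ unaided.

\section{Limits of guesswork}
The next four subsections prove Theorem~\ref{main}(ii). Fix a sequence of schemes as in its statement. By fixing the shared randomness we may take them to be deterministic. Fix also $\epsilon>0$ and $0<\zeta<1$. We pass to subsequences of $K$ without change of notation.

\subsection{The configurations sharing a hint}
Given $(\xi,V)$, the wiring is uniform among the matchings which join sockets of equal value. Let $q_{0,j}$ be the reference posterior of node $j$ given $V_j$, and let $\sS_0=\sS(\rho_0,\delta_0)$. Consider the following conditions on $(\xi,V)$, with tolerances $o(1)$ that vanish slowly enough.
\begin{enumerate}
\item[(A)] For each type, the empirical law of $(q_{0,j},\xi_j)$ is within $o(1)$ of its reference law in a metric for weak convergence. In particular $n/2+o(n)$ sockets of each type carry $+1$.
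\item[(B)] $-\sum_j\log q_{0,j}(\xi_j)=K(\sS_0+o(1))$.
\item[(C)] The bit error rate of the scheme, conditional on $(\xi,V)$, is at most $D+\epsilon$.
\end{enumerate}
The first two hold with probability $1-o(1)$, since distinct nodes of one type are asymptotically pairwise independent. The third has probability bounded away from zero, by Markov's inequality.

Let $\PP_0$ be the law under which all nodes are independent with their reference laws. If $n_+$ user sockets carry $+1$, the true law of $(\xi,V)$ has density $2^n/\binom{n}{n_+}$ on its support with respect to $\PP_0$. Under (A) this is $e^{o(K)}$. So the configurations of the support which satisfy (A)--(C) have $\PP_0$-probability $e^{-o(K)}$. We may therefore fix $V$ and one value of the hint so that the set $\mC$ of corresponding $\xi$ has $\PP_0(\mC|V)\ge e^{-K(R+o(1))}$. By (B),
\begin{equation}
\log|\mC|\ge K(\sS_0-R-o(1))\;. \label{size}
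\end{equation}
From now on $V$ and the hint are fixed, and $\xi$ is uniform on $\mC$. Call a subset of $\mC$ \emph{large} if it contains a fraction $e^{-o(n)}$ of $\mC$. Passing to a large subset preserves (A)--(C) and (\ref{size}).

We use this freedom to make $\mC$ homogeneous. A concave polygon between $0$ and $\min(a,1-a)$ is a finite sum of functions $\min\{au,(1-a)u'\}$, and hence the risk of a channel with finitely many outputs. Fix one such channel for each polygon with rational vertices. Let $\mW$ be the countable family of pairs $W$ obtained by taking two of these channels, $W^0$ say, one for each type, and erasing the output independently with a rational probability $\delta\in(0,1)$. For $W\in\mW$, let $Z$ consist of independent observations of all sockets through $W$.

We consider two kinds of \emph{test} for a rule which sees $Z$. In the \emph{bit test} the rule estimates $\vb$, and its loss is the fraction of errors. A \emph{socket test} is specified by a type and a rational $a\in(0,1)$. The rule selects a set $X$ among the erased sockets of that type, and its loss is $aA_++(1-a)A_-$, where
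\begin{equation}
A_+=\frac{2}{\delta n}\#\{e\notin X\text{ erased}:\xi_e=+1\}\;,\qquad
A_-=\frac{2}{\delta n}\#\{e\in X:\xi_e=-1\}\;. \label{loss}
\end{equation}
Only sockets of the given type are counted.

\begin{lemma}\label{sat}
After passing to a subsequence and to large subsets, for every $W\in\mW$ and every test there is a number $v$ with two properties.
\begin{enumerate}
\item[(a)] For each $\eta>0$ there is $\gamma>0$ such that, for large $n$, every rule has $\PP(\text{loss}\le v-\eta)\le e^{-\gamma n}$.
\item[(b)] Some rule has $\PP(\text{loss}\le v+o(1)\,|\,\xi)\ge e^{-o(n)}$, uniformly in $\xi\in\mC$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
For one $W$ and one test, let $v$ be the infimum of the levels that some sequence of rules reaches with probability $e^{-o(n)}$ along some subsequence. Then (a) holds. Along a diagonal subsequence some rule reaches $v+o(1)$ with probability $p_n=e^{-o(n)}$. The configurations $\xi$ for which its conditional probability of doing so is at least $p_n/2$ form a fraction at least $p_n/2$ of $\mC$. Restricting to them gives (b). Both properties survive passage to subsequences and large subsets.

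Treat the countably many cases in turn. Finally choose the $i$th term of the sequence from stage $i$, with $n$ so large that a fraction at least $e^{-n/i}$ of the original set remains.
\end{IEEEproof}

\subsection{Extracting a plan}
Observe all sockets of $\xi$ through a pair of channels $\pi$. Let $\rho^K(\pi)$ be, for each type, the law of the posterior of $\xi_j$ given the observations at all other nodes, for a uniformly chosen node $j$. This law increases with $\pi$. Combining that posterior with the observations at $j$ by (\ref{belief}) is exact Bayesian inference on $\mC$.

Starting from $\pi_1=\delta_0$, define along a diagonal subsequence
\[
\rho_r=\lim_K\rho^K(\pi_r)\;,\qquad \pi_{r+1}=\sT(\rho_r',\pi_r)\qquad(r\ge1)\;.
\]
Here $\rho_r'$ is obtained from $\rho_r$ by revealing the state of the node with probability $1-\zeta^4$.

We check that $\rho_0\preceq\rho_1$. If $q_{1,j}$ is the marginal law of $\xi_j$ on $\mC$, then by (A) the average over $j$ of $f(q_{0,j})(q_{1,j}-q_{0,j})$ tends to zero for every continuous $f$. Any limit of the empirical law of $(q_{0,j},q_{1,j})$ is therefore a martingale coupling. By induction both $\pi_r$ and $\rho_r$ increase with $r$. Thus $\rho_0,\rho_1',\dots,\rho_T'$ is a plan, and its messages (\ref{DE}) are the $\pi_r$.

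\begin{lemma}\label{area}
For every $T$ this plan costs at most $R+(1-\zeta^4)\sS_0$.
\end{lemma}
\begin{IEEEproof}
Couple observations $Y^r$ through $\pi_r$ so that at each socket $Y^r$ contains $Y^{r-1}$, with different sockets independent given $\xi$. The chain rule and this conditional independence give
\[
\log|\mC|=\sum_{r=2}^TI(\xi;Y^r|Y^{r-1})+H(\xi|Y^T)
\le\sum_j\Big[\sum_{r=2}^TI(\xi_j;Y_j^r|Y^{r-1})+H(\xi_j|Y^T)\Big]\;.
\]
Divide by $K$ and use (\ref{size}) and Lemma~\ref{basic}(a):
\[
\sS_0-R\le\sum_{r=2}^T\big[\sS(\rho_{r-1},\pi_{r-1})-\sS(\rho_{r-1},\pi_r)\big]+\sS(\rho_T,\pi_T)\;.
\]
Rearranged, this says $\Sigma:=\sum_{r=1}^T[\sS(\rho_{r-1},\pi_r)-\sS(\rho_r,\pi_r)]\le R$. Since $\sS(\rho'_r,\pi)=\zeta^4\sS(\rho_r,\pi)$, the plan costs $(1-\zeta^4)\sS_0+\zeta^4\Sigma$.
\end{IEEEproof}

The error of the plan is at most $\sD(\rho_T,\pi_T)$, which decreases to a limit $D_\infty$. We shall prove
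\begin{equation}
D_\infty\le D+\epsilon\;. \label{goal}
\end{equation}
This gives $R^*(D+2\epsilon)\le R+(1-\zeta^4)\sS_0$. Letting $\zeta\to1$ and $\epsilon\to0$, with Lemma~\ref{basic}(d), then proves Theorem~\ref{main}(ii).

Let $\lambda_r$ be the pair of risks of $\sT(\rho_r,\pi_r)$, so that $\pi_{r+1}$ has risk $\zeta^4\lambda_r$. The $\lambda_r$ decrease to a pair $\lambda$. If either component of $\lambda$ vanishes, the messages entering or leaving the users become perfect, and $D_\infty=0$. So suppose that neither vanishes. We claim that some $W\in\mW$ satisfies
\begin{equation}
\chi_{W^0}\ge\zeta^3\lambda\;,\qquad \chi_W\le\zeta^2\lambda\;. \label{choice}
\end{equation}
Apply Lemma~\ref{slack} to $\zeta^{5/2}\lambda$ with factor $\zeta^{1/2}$. Choose rational values just below $\zeta^{5/2}\lambda$ on $\mathcal A$, and zero at the endpoints. Their least concave majorant is a rational polygon between $\zeta^3\lambda$ and $\zeta^{5/2}\lambda$, which defines $W^0$. Erasures add at most $\delta\min(a,1-a)$ to the risk, so (\ref{tent}) gives (\ref{choice}) for small $\delta$. This $W$ is now fixed.

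\subsection{Rare observations do not improve on the plan}
\begin{lemma}\label{robust}
For this $W$, the value of the bit test satisfies $v\ge D_\infty$. The value of a socket test satisfies $v\ge\lambda(a)$, where we take the component of $\lambda$ for messages leaving the tested type.
\end{lemma}
\begin{IEEEproof}
We convert the rule of Lemma~\ref{sat}(b), which succeeds rarely, into a rule which succeeds on average and uses only observations through $\pi_{r+1}$.

In a product space of $2n$ coordinates, the expected Hamming distance to a set of probability $p$ is at most $\sqrt{n\log(1/p)}$~\cite{Marton}. So there is a vector $Z^*=Z^*(\xi,Z)$, at expected distance $o(n)$ from $Z$, on which the rule has loss at most $v+o(1)$. The decisions made from $Z^*$ still have expected loss at most $v+o(1)$ when scored on the erased set of $Z$.

The channels of risk $\zeta^3\lambda_r$ increase to the channel of risk $\zeta^3\lambda$. Realise them as a martingale $m_r\to m_\infty$. Sampling $m_\infty$ from its conditional law given $m_r$ simulates the limit channel, with total variation error at most $\E|m_\infty-m_r|$ for each input. By (\ref{choice}) the limit channel can simulate $W^0$. Hence the channel of risk $\zeta^3\lambda_r$ can simulate memoryless observations $Z'$ which are coupled to have the same erasures as $Z$ and to satisfy $\PP(Z'_e\ne Z_e)\le\epsilon_r$, where $\epsilon_r\to0$. Fano's inequality, applied socket by socket, gives $H(Z^*|Z')\le n(\epsilon_r'+o(1))$ with $\epsilon'_r\to0$.

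Let $\Pi_u$ reveal each socket independently with probability $u$, and let $\Pi_u^e$ omit socket $e$. Differentiating $I(Z^*;\Pi_u|Z')$ in $u$, as in~\cite{Montanari}, gives
\[
\int_0^{1-\zeta}\sum_eI(Z^*;\xi_e\,|\,Z',\Pi_u^e)\,du\le H(Z^*|Z')\;.
\]
Choose $u\le1-\zeta$ at which the sum is at most its average. By Pinsker's inequality, the posteriors of $\xi_e$ given $(Z',\Pi_u^e)$, with and without $Z^*$, differ by $O(\sqrt{\epsilon'_r})+o(1)$ on average over $e$. Both kinds of loss are sums over sites. So the Bayes decisions based on $(Z',\Pi_u^e)$ have expected loss at most $v+O(\sqrt{\epsilon_r'})+o(1)$, with constants depending only on $\zeta$ and $\delta$.

The observations $(Z',\Pi_u)$ can be simulated from $\pi_{r+1}$, whose risk is $\zeta\cdot\zeta^3\lambda_r$. In the bit test the expected loss is therefore at least $\sD(\rho_{r+1},\pi_{r+1})-o(1)$. In a socket test, $e$ is counted only when it is erased. This event has probability $\delta$ and is independent of everything else, and on it the decision uses only the other sockets. The expected loss is therefore at least $\lambda_{r+1}(a)-o(1)$. Let $K\to\infty$ and then $r\to\infty$.
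\end{IEEEproof}

\subsection{Replacing queries by memoryless observations}
Given $\xi$, draw the wiring and the observations $Z$ independently. Draw also an independent sequence of uniformly random sockets and reveal their values. We call these \emph{pins}. Put $\ell=\lceil\sqrt{n(t+1)}\rceil$, so that $t=o(\ell)$, $\ell=o(n)$ and $\ell\ge\sqrt n$. Let $P$ be independent and uniform on $\{\ell,\dots,2\ell-1\}$.

Fix a user $k$. We may assume that its rule makes exactly $t$ queries, each at a socket not yet \emph{used} as a query or an answer. Let $\Theta_i$ be the first $i$ answers. Let $\mF_i$ be generated by $\Theta_i$, by $P$ and the first $P$ pins, and by $Z$ on the sockets still unused after $i$ queries. Then $\mF_0$ does not involve the wiring, and the decision of the rule is $\mF_t$-measurable.

Given $\xi$ and the past, an answer is uniform on the unused sockets of the opposite type with the same value as the query. There are $n/2+o(n)$ of these. So each answer has $n$ possible values, each of probability at most $3/n$ whatever $\xi$. Similarly each pin has $4n$ possible outcomes, each of probability at most $1/(2n)$. For fixed answers and pins, a rule using them is a function of $Z$ alone. Summing over their values, Lemma~\ref{sat}(a) extends to rules which see $Z$, $\Theta_i$ and the first $P$ pins:
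\begin{equation}
\PP(\text{loss}\le v-\eta)\le3^t\,2^{2\ell}e^{-\gamma n}\le e^{-\gamma n/2}\;. \label{extended}
\end{equation}

Fix $\omega>0$ and let $\psi(u)=\sqrt{u^2+\omega^2}$, so that $0\le\psi''\le1/\omega$ and $\int\psi''=2$. Define $\Phi_i=\E\,\psi(\E[b_k|\mF_i])$.

\begin{lemma}\label{hybrid}
$\Phi_{i+1}\le\Phi_i+O(1/\ell)$, uniformly in $k$ and $i<t$.
\end{lemma}
\begin{IEEEproof}
Let $e$ be the next query, $x=\xi_e$ its value and $e'$ its answer. Let $\mG$ be $\mF_i$ with $Z_e$ removed. We pass from $\mG$ to $\mF_{i+1}$ by adding $e'$ and removing $Z_{e'}$. Once $x$ is known, $Z_e$ is independent noise. The same holds for $Z_{e'}$ once $x$ and $e'$ are known. Hence we may define
\[
g=\E[b_k|\mG,x]=\E[b_k|\mF_i,x]\;,\qquad \hat g=\E[b_k|\mG,x,e']=\E[b_k|\mF_{i+1},x]\;.
\]

\emph{Step 1: given $x$, the answer says little about $b_k$.} We show that
\begin{equation}
\E(\hat g-g)^2=O(1/\ell)\;. \label{leak}
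\end{equation}
Let $M_j$ be defined as $g$ is, but using $j$ pins. This is a martingale bounded by 1, and $g=M_P$. Call a pin a hit if it is an unused socket of the type opposite to $e$ with value $x$. Let $P'$ be the time of the first hit after $P$. Given $\xi$ and $\mG$, that pin has the same law as $e'$. So
\[
\E(\hat g-g)^2\le\E M_{P'}^2-\E M_P^2=\sum_{h\ge0}\E\big[(M_{P+h+1}-M_{P+h})^2\,;\ \text{pins }P+1,\dots,P+h\text{ miss}\big]\;.
\]
The squared increment is symmetric in the first $P+h$ pins. Given everything except their order, the last $h$ of them all miss with probability at most $f^h$, where $f$ is the fraction of misses among them. Given $\xi$ and $\Theta_i$, pins miss independently with probability at most $0.8$. Thus $f\le0.9$ except with probability $e^{-c(P+h)}$, for a constant $c>0$. Since $P$ is uniform on $\ell$ values, $\E(M_{P+h+1}-M_{P+h})^2\le1/\ell$ for each $h$. The sum is therefore at most $10/\ell+O(e^{-c\ell})$, which proves (\ref{leak}).

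\emph{Step 2: reduction to information about $x$.} Let $\tilde g$ be the value of the function $g$ when $Z_{e'}$ is replaced by an erasure. It is determined by $\mF_{i+1}$ and $x$. Given these, $g=\tilde g$ with probability at least $\delta$. Hence
\begin{equation}
\E(\hat g-\tilde g)^2\le\delta^{-1}\E(\hat g-g)^2=O(1/\ell)\;. \label{leak2}
\end{equation}
Let $d(u,u')=\psi(u)-\psi(u')-\psi'(u')(u-u')$. The gap in Jensen's inequality is
\[
\sJ(Y|\mF)=\E\psi(Y)-\E\psi(\E[Y|\mF])=\min_{Y'}\E\,d(Y,Y')\;,
\]
where the minimum is over $\mF$-measurable $Y'$. The function $d(\cdot,u')$ is non-negative with second derivative at most $1/\omega$, so its square root is Lipschitz with constant $(2\omega)^{-1/2}$. With (\ref{leak2}) this gives $\sqrt{\sJ(\tilde g|\mF_{i+1})}\le\sqrt{\sJ(\hat g|\mF_{i+1})}+O(\ell^{-1/2})$, and so
\[
\zeta\,\sJ(\tilde g|\mF_{i+1})\le\sJ(\hat g|\mF_{i+1})+O(1/\ell)\;.
\]
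Also $g=\E[\hat g|\mG,x]$, so (\ref{leak}) gives $\E\psi(\hat g)\le\E\psi(g)+O(1/\ell)$. Now $\Phi_i=\E\psi(g)-\sJ(g|\mF_i)$ and $\Phi_{i+1}=\E\psi(\hat g)-\sJ(\hat g|\mF_{i+1})$. It therefore suffices to prove
\begin{equation}
\sJ(g|\mF_i)\le\zeta\,\sJ(\tilde g|\mF_{i+1})+O(1/\ell)\;. \label{key}
\end{equation}

Given $\mG$, let $p_\pm$ be the probabilities of $x=\pm1$ and let $g_\pm$ be the corresponding values of $g$. Cases with $p_+p_-=0$ contribute to neither side. For each unused erased socket $f$ of the type opposite to $e$, put
\[
Q_\pm(f)=\delta^{-1}\,\PP(e'=f\,|\,\mG,x=\pm1)\;.
\]
An atom of $\mF_{i+1}$ corresponds to a socket $f$ together with an atom $\Gamma$ of $\mG$ in which $f$ is erased. Its joint probability with $x=\pm1$ is $\PP(\Gamma)p_\pm Q_\pm(f)$, and on that event $\tilde g=g_\pm$. Up to an affine function, $\psi$ is a mixture of the functions $(u-c)_+$ with density $\psi''(c)$. Evaluating the Jensen gap of each of these on two points, and writing $w_\pm=p_\pm|g_\pm-c|$, we obtain
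\begin{align}
\sJ(g|\mF_i)&=\E\int\psi''(c)\sum_z\min\{w_+W(z|+),\,w_-W(z|-)\}\,dc\;, \label{J1}\\
\sJ(\tilde g|\mF_{i+1})&=\E\int\psi''(c)\sum_f\min\{w_+Q_+(f),\,w_-Q_-(f)\}\,dc\;. \label{J2}
\end{align}
The expectations are over $\mG$, and $c$ runs over the interval between $g_-$ and $g_+$. Here and below, $W$ and $\lambda$ mean the components for the type of $e$.

\emph{Step 3: the answer says less about $x$ than $Z_e$ does.} Let $\chi_Q(a)=\sum_f\min\{aQ_+(f),(1-a)Q_-(f)\}$. Take $\mathcal A$ and $\eta$ from Lemma~\ref{slack} for $\lambda$ and $\zeta$. For $a\in\mathcal A$, play the socket test on the type opposite to $e$ with the $\mG$-measurable set
\[
X=\{f:aQ_+(f)>(1-a)Q_-(f)\}\;.
\]
The answer is uniform on $n/2+o(n)$ sockets, and only $o(n)$ sockets are used. Hence, in the notation of (\ref{loss}),
\begin{equation}
\chi_Q(a)=a\,\E[A_+|\mG,x=+1]+(1-a)\,\E[A_-|\mG,x=-1]+o(1)\;. \label{mixed}
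\end{equation}
The two terms are conditioned on different events, so we need separate bounds on $A_+$ and $A_-$. Put $w=1-2|X|/(\delta n)$. Let $\mathcal B$ be the event that for some $a\in\mathcal A$ one of the inequalities
\[
aA_++(1-a)A_-\ge\lambda(a)-\eta\;,\qquad |A_+-A_--w|\le\eta
\]
fails. The first fails with exponentially small probability, by (\ref{extended}) and Lemma~\ref{robust}. The second says only that the number of erased sockets of this type with value $+1$ is $(1\pm\eta)\delta n/2$, so it too fails with exponentially small probability. Outside $\mathcal B$,
\[
A_+\ge\lambda(a)-2\eta+(1-a)w\;,\qquad A_-\ge\lambda(a)-2\eta-aw\;.
\]
Suppose that $\PP(\mathcal B|\mG,x)\le\eta$ for both values of $x$. Insert these bounds in (\ref{mixed}), using $A_\pm\ge0$ on $\mathcal B$. The terms in $w$ cancel, and for large $n$
\[
\chi_Q(a)\ge(1-\eta)(\lambda(a)-2\eta)-o(1)\ge\lambda(a)-4\eta\qquad(a\in\mathcal A)\;.
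\]
Lemma~\ref{slack} and (\ref{choice}) now give $\chi_W\le\zeta^2\lambda\le\zeta\chi_Q$ on $[0,1]$. By homogeneity in $(w_+,w_-)$, the integrand of (\ref{J1}) is at most $\zeta$ times that of (\ref{J2}).

On the remaining atoms of $\mG$ we have $\min(p_+,p_-)\le\PP(\mathcal B|\mG)/\eta$. The integral in (\ref{J1}) is at most $4\min(p_+,p_-)$. These atoms therefore contribute at most $4\PP(\mathcal B)/\eta$, which is exponentially small. This proves (\ref{key}).
\end{IEEEproof}

Summing over $i$ gives $\Phi_t\le\Phi_0+o(1)$. The least error probability for $b_k$ given $\mF_i$ is $\frac12(1-\E|\E[b_k|\mF_i]|)$, and $|u|\le\psi(u)\le|u|+\omega$. Averaging over $k$ and using (C), we find a rule based on $Z$ and the pins alone with bit error rate at most $D+\epsilon+\omega+o(1)$. By (\ref{extended}) and Lemma~\ref{robust} its bit error rate is at least $D_\infty-o(1)$. Since $\omega$ is arbitrary, (\ref{goal}) follows. This completes the proof of Theorem~\ref{main}(ii).

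\subsection{The metastable regime}
\begin{IEEEproof}[Proof of Theorem~\ref{main}(iii)]
Revealing a fraction $\theta$ of the bits costs $\theta\log2$, and empty rounds then bring the error arbitrarily close to $D(\theta)\le D_{\rm BP}$. With Lemma~\ref{basic}(d) this gives $R^*(D_{\rm BP})=0$.

Now let $D<D_{\rm BP}$. Choose $\theta\in(0,1)$ with $D(\theta)>D$, and define $\zeta$ by $\zeta^C=1-\theta$. Let $\bar\pi$ be the bad solution at $\theta$, modified so that each message entering a user also reveals the bit with probability $1-\zeta$. Counting factors of $\zeta$ at each type of node gives
\[
\chi_{\bar\pi}=\zeta\,\chi_{\sT(\rho_0,\bar\pi)}\;,\qquad \sD(\rho_0,\bar\pi)=D(\theta)\;.
\]
These risks are non-zero, since an unmodified chip message is a degraded Gaussian observation. By (\ref{tent}), $\bar\pi$ is degraded from an erasure channel with some erasure probability $\gamma>0$.

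By continuity and Lemma~\ref{slack}, every $\rho\succeq\rho_0$ in some neighbourhood of $\rho_0$ satisfies
\begin{equation}
\sT(\rho,\bar\pi)\preceq\bar\pi\;,\qquad \sD(\rho,\bar\pi)>D\;. \label{trap}
\end{equation}
By Pinsker's inequality there is $c>0$ such that $\rho$ lies in this neighbourhood whenever $\sS_0-\sS(\rho,\delta_0)<c$.

Take a plan of cost less than $c\gamma^{C+L}$, and suppose that $\pi_1,\dots,\pi_r\preceq\bar\pi$. By Lemma~\ref{basic}(b) its first $r$ rounds cost at least
\[
\sS(\rho_0,\bar\pi)-\sS(\rho_r,\bar\pi)\ge\gamma^{C+L}\big[\sS_0-\sS(\rho_r,\delta_0)\big]\;.
\]
For the inequality we replaced $\bar\pi$ by the erasure channel and kept only the event that all messages at the node are erased. So $\rho_r$ satisfies (\ref{trap}), and $\pi_{r+1}\preceq\bar\pi$. By induction the error of the plan exceeds $D$. Hence $R^*(D)\ge c\gamma^{C+L}$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition~\ref{gap}]
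Suppose the messages entering chips have $\E|m|\le1/2$. By (\ref{tent}) they are degraded from an erasure channel of parameter $1/2$. Use that channel instead, and remove the noise. If $J$ of the other $L-1$ inputs of a chip are erased, exchangeability shows that its outgoing message has mean square $1/(J+1)$. The mean of this is at most $2/L$. The information in a message is at most $\E m^2\log2$, so a user receives at most $(2C/L)\log2=(\log2)/6$. By Pinsker's inequality its belief has $\E|m|\le\sqrt{(\log2)/3}<0.49$. The bound $\E|m|\le1/2$ is thus preserved for $\theta\le0.01$, and $D_{\rm BP}\ge1/4$.

Now fix a candidate $\vtau$ which differs from $\vb$ in a fraction $u\ge\epsilon$ of the bits. The Gaussian tail bound gives $\PP(\mathcal H(\vtau)\le\mathcal H(\vb))\le\E\exp(-\mQ\sum_\mu d_\mu^2/4)$. The chip sockets at which the two differ are distributed as independent choices of probability $u$, conditioned on an event of probability at least $1/(n+1)$. A sum of $J$ random signs vanishes with probability at most $(J+1)^{-1/2}$. So without the conditioning $\PP(d_\mu=0)\le(Lu)^{-1/2}$, and otherwise $d_\mu^2\ge4/L$. The probability that some such candidate is at least as likely as $\vb$ is therefore at most
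\[
(n+1)\,2^K\big[(L\epsilon)^{-1/2}+e^{-\mQ/L}\big]^{K/12}\;.
\]
This tends to zero once the bracket is below $2^{-12}$. The maximum likelihood detector then has bit error rate at most $\epsilon+o(1)$.
\end{IEEEproof}

\section{Conclusion}
Guesswork does allow BP to leave the metastable state of sparse CDMA under Gaussian noise, and the amount required has an exact description. For hints that do not depend on the wiring, and detectors that read a sublinear number of edges per bit, the least hint rate is $R^*(D)$. It is positive for every improvement on infinitesimally seeded BP. With no hint at all, weighted runs of BP attain the minimum bit error rate, with an exponent no larger than the area between the bad and good solutions.

Two questions remain. The infimum (\ref{Rstar}) is over plans of any length, and we have not identified the best mixture of guesses about bits and about noise. Also, the converse does not cover hints whose meaning depends on the wiring, such as the values of bits selected for their influence on the current messages, nor detectors that use a positive fraction of the graph for each bit. Any improvement on $R^*(D)$ must use one of these two freedoms.

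\end{document}
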